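# MCTilt: Fast Multicalibration on Unspecified Low-Order Groups under a Random Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We give multicalibration algorithms that need neither a list of protected groups nor a weak-learning oracle. With $d$ binary features there are about $d^k$ groups defined by $k$ features, and in the worst case calibrating on an unknown one is at least as hard as learning sparse noisy parities. We show how to avoid this barrier when the population has undergone a random covariate shift, in which every feature receives a bounded random reweighting. The learner does not see the shift, and the unshifted distribution of features, base scores and labels is arbitrary.

1. Fix $k$, the accuracy, the confidence, the strength of the shift, and $\varepsilon>0$. Our algorithm MCTilt uses $O(\log d)$ samples and $O(d^{1+\varepsilon})$ time. For each set of $k$ features chosen independently of the shift, its output is, with the required confidence, calibrated on every group that those features define. The hidden constants are very large.
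2. If the reweightings are independent and uniform, a second algorithm calibrates on all $k$-feature groups simultaneously. For fixed $k$ it takes time $d+\kappa^k$, up to a factor polynomial in $\log d$ and the inverses of the accuracy, confidence and shift parameters. Here $\kappa$ is the largest eigenvalue of the feature covariance.

The first result rests on an invariance principle: an unbiased fit that barely changes when any one reweighting is redrawn is also unbiased on intersections of features.

## 1 Introduction

A predictor is *calibrated* if, among the cases to which it assigns probability $v$, a fraction $v$ are positive. It is *multicalibrated* if this remains true within each group of a given collection [2].

Tax et al. [1] report that practitioners can supply features but often cannot say which groups matter. Their algorithm, MCGrad, lets boosted trees find the groups, and feeds each round's score back as a feature. Its cost does not depend on a list of groups. However, the analysis assumes that each round nearly optimizes over all trees, and so does the later convergence theory [4]. This leaves open whether an efficient algorithm can guarantee calibration on groups that nobody specified.

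There are three obstacles.

**First**, the problem is hard in the worst case. A predictor calibrated on the groups defined by $k$ unknown features must detect a noisy parity of those features. Statistical query algorithms need complexity $d^{\Omega(k)}$ for this task [8], and the best known algorithms take time $d^{\Omega(k)}$ [9].

**Second**, the usual remedy does not survive boosting. A random perturbation of the distribution makes the interactions of a *fixed* target visible in single features [10]. Multicalibration concerns the residuals of the algorithm's own predictor. These depend on the perturbation and can cancel it exactly.

**Third**, features are correlated. A constant fraction of them may correlate with the residual, so screening them one at a time need not shorten the search.

In this paper, we address all three under a random covariate shift of an arbitrary distribution (Section 2). Theorem 3.1 protects any $k$ unspecified features, chosen independently of the shift, in time $O(d^{1+\varepsilon})$ when all other parameters are fixed. Theorem 3.5 protects all sets of $k$ features at once under a uniform shift. Its running time is governed by $\kappa^k$ in place of $d^k$.

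To our knowledge, earlier multicalibration guarantees for these groups need either an oracle or $d^{\Omega(k)}$ time. The closest smoothed learning results concern a fixed target under a product distribution or a sparse Markov random field (Section 5). All proofs are in the appendices.

## 2 Background on Multicalibration and Random Shifts

A record consists of features $X\in\{-1,1\}^d$ with $d\ge2$, a base score $f_0\in[0,1]$, and a label $Y\in\{0,1\}$. The features may be any binary tests, such as threshold splits of numerical attributes. A predictor is a function of $(X,f_0)$ with values in $[0,1]$. We write $\chi_U=\prod_{j\in U}X_j$. Running times count arithmetic operations.

**Random shifts.** Let $P$ be any law of records. For $\theta\in[-\frac12,\frac12]^d$, define
$$dP_\theta\ \propto\ \prod_{j=1}^d(1+\theta_jX_j)\,dP .$$
This leaves the law of $(f_0,Y)$ given $X$ unchanged. We write $\mathbb E_\theta$ for expectation under $P_\theta$.

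**Definition 2.1.** A random $\theta$ is *$\sigma$-smooth* if, for each $i$, the law of $\theta_i$ given the other coordinates $\theta_{-i}$ has density at most $1/\sigma$. It is *$\sigma$-uniform* if its coordinates are independent and uniform on intervals of length $\sigma$.

The shift is drawn once. The learner receives i.i.d. records from $P_\theta$ and is evaluated on $P_\theta$. It knows $\sigma$, but not $P$ or $\theta$.

**Multicalibration.** For a predictor $f$ with finitely many values and a feature set $T$, let
$$\operatorname{err}_T(f)=\max_{h:\{-1,1\}^T\to[-1,1]}\ \sum_v\Big|\mathbb E_\theta\big[h(X_T)\,\mathbf 1\{f=v\}\,(Y-v)\big]\Big| .$$
If $\operatorname{err}_T(f)\le\alpha$, then $f$ is $\alpha$-multicalibrated in the sense of [1], with unit scale parameter, on every group definable from $X_T$. We measure predictive performance by $\operatorname{Brier}(f)=\mathbb E_\theta(Y-f)^2$.

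## 3 MCTilt: An Algorithm for Unspecified Groups

We consider the following task.

**Given** samples from $P_\theta$ and a bound $k$;

**Return** a predictor with small $\operatorname{err}_T$, for a set $T$ of at most $k$ features that is never revealed.

**Theorem 3.1.** *Fix $k\ge1$ and $\alpha,\delta,\sigma,\varepsilon\in(0,1)$. There are a constant $C$ and a randomized algorithm such that the following holds for every $d$, every $P$, and every $\sigma$-smooth $\theta$.*

*The algorithm uses at most $C\log d$ samples and $Cd^{1+\varepsilon}$ time. It returns a deterministic predictor $f$ that reads only $f_0$ and at most $C$ features. For each fixed $T\subseteq[d]$ with $|T|\le k$, with probability at least $1-\delta$ over the shift, the samples and the algorithm's coins,*
$$\operatorname{err}_T(f)\le\alpha\qquad\text{and}\qquad\operatorname{Brier}(f)\le\operatorname{Brier}(f_0)+\alpha .$$

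Only the set $T$ is fixed in advance. The group on $X_T$ may be chosen after seeing $\theta$ and $f$, and the label may depend on all $d$ features in any way.

The outer loop is regression within score bins, as in [3]. The new component is the regression routine Fit.

> **Algorithm 1 (MCTilt).** Parameters: bin width $\omega$ and number of rounds $N$.
>
> For $n=0,\dots,N-1$:
>
> 1. Draw $u$ uniformly from $[0,\omega)$. Cut $[0,1]$ at the points of $u+\omega\mathbb Z$ into $W=\lceil1/\omega\rceil+1$ bins, some possibly empty. Let $I_{n,z}$ indicate that $f_n$ lies in bin $z$.
> 2. For each bin $z$, set $\varphi_{n,z}=I_{n,z}(Y-f_n)$ and compute $p_{n,z}=\mathrm{Fit}(\varphi_{n,z})$ on a fresh sample.
> 3. Let $f_{n+1}$ be $f_n+\sum_zI_{n,z}\,p_{n,z}$, clipped to $[0,1]$.
>
> Draw $n$ uniformly from $\{0,\dots,N-1\}$. Return $f_n$, rounded to the left end of its bin.

### 3.1 Achieving Multicalibration through Invariance

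Fix a coordinate $i$ and condition on $\theta_{-i}$. Let $\mu$ be the shifted law with $\theta_i=0$. If $\theta_i=t$, the shifted law has density
$$\frac{1+tX_i}{1+t\,\mathbb E_\mu X_i}\in\Big[\tfrac13,3\Big]$$
with respect to $\mu$. Write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for its inner product and norm, and $\|\cdot\|$ for the norm of $L^2(\mu)$. The two norms differ by a factor of at most $2$.

The *seed* consists of the algorithm's coins. A *run* consists of a draw of $t$ and of the samples. Primes denote quantities computed in independent runs with the same seed and the same $\theta_{-i}$. These extra runs appear only in the analysis.

**Definition 3.2.** A function $R$ computed in a run is *$\eta$-invariant* if $\Pr(\|R-R'\|>\eta)\le\eta$ for every $i$ and almost every $\theta_{-i}$.

**Lemma 3.3 (Invariance principle).** *For all $k$, $\sigma$ and $\beta>0$ there is $\eta>0$ with the following property. Suppose that $\theta$ is $\sigma$-smooth, that $R$ is $\eta$-invariant, and that $\Pr(|\mathbb E_\theta R|>\eta)\le\eta$. Then, for each fixed $U$ with $|U|\le k$,*
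$$\Pr\big(|\mathbb E_\theta[R\,\chi_U]|>\beta\big)\le\beta .$$

The idea is that a residual with mean zero under two different reweightings of $X_i$ has mean zero on both sides of the split on $X_i$. Repeating this argument reaches every intersection. It therefore suffices to construct an invariant, unbiased fit.

**Proposition 3.4.** *For all $\beta,\sigma,\varepsilon\in(0,1)$ there are $\eta>0$, a constant $C$, and parameters for Fit with the following property. Let $\theta$ be $\sigma$-smooth. Let $\varphi$ be an $\eta$-invariant function of the record, computed from earlier samples and coins, with $|\varphi|\le1$.*

*Then $p=\mathrm{Fit}(\varphi)$ uses $C\log d$ fresh samples and is a $\beta$-invariant polynomial in at most $C$ features. With probability at least $1-\beta$, it is computed in time $Cd^{1+\varepsilon}$ from the sampled values of $(X,\varphi)$, and*
$$|\mathbb E_\theta[\varphi-p]|\le\beta,\qquad \mathbb E_\theta(\varphi-p)^2\le\mathbb E_\theta\varphi^2-\mathbb E_\theta p^2+\beta. \tag{1}$$

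### 3.2 Fast Invariant Fitting

Fit grows polynomials one feature at a time. Choosing the single best feature could give different answers in two runs. Instead, Fit gives every feature a graded weight, fits on a random subset, and discards the features that this fit has made redundant. Later subsets are denser, but fewer features remain.

A *body* is a compact convex set of polynomials in $X$ that is symmetric about $0$. Let $\mathbb B$ be the set of polynomials whose empirical $L^2$ norm is at most $3/2$. The algorithm computes projections and inner products on its sample.

> **Algorithm 2 (Fit).** Input: $\varphi$. Parameters: $M$, $K$, and for each step a finite list of radii and thresholds $\gamma_0>\dots>\gamma_J>0$.
>
> Let $\mathcal K_0$ be the constants in $[-1,1]$. For each phase $m=0,\dots,M$:
>
> 1. Set $v_j=1$ for all $j\in[d]$.
> 2. For each step $s=1,\dots,K$:
>    - Let $\mathcal A_j=v_jX_j\mathcal K_m$.
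>    - Put each $j$ in $S$ independently with probability $d^{s/K-1}$. Let $\mathcal C_s=\operatorname{conv}\big(\mathcal K_m\cup\bigcup_{j\in S}\mathcal A_j\big)$.
>    - Draw $B_s$ uniformly from the list of radii. Let $q_s$ be the projection of $\varphi$ on $B_s\mathcal C_s$.
>    - For every $j$, compute the gain $g_j=\max_{a\in\mathcal A_j}\langle\varphi-q_s,a\rangle$.
>    - Reset $v_j=2^{-\ell}$, where $\ell$ is the least index with $g_j\ge\gamma_\ell$. If there is none, reset $v_j=0$.
> 3. Let $\mathcal K_{m+1}=\operatorname{conv}\bigcup_s(B_s\mathcal C_s\cap\mathbb B)$.
>
> Draw $m$ uniformly from $\{0,\dots,M-1\}$. Return the projection of $\varphi$ on $\mathcal K_m$, sparsified by sampling a constant number of its monomials.

The main step of the analysis is Lemma B.2. Although the residual $\varphi-q_s$ results from many adaptive choices, the random radius makes it close to an *analytic* function of $t$ that is independent of the run. Such a function is rarely small if it is large somewhere. Hence a feature that matters in one run keeps a comparable weight in another.

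### 3.3 Protecting All Groups at Once

Theorem 3.1 does not cover a feature set selected after the shift. The next theorem does, and its dependence on the accuracy is polynomial.

**Theorem 3.5.** *Fix $k$, let $\alpha,\delta,\sigma\in(0,1)$, and put $\Gamma=\log(2d)/(\alpha\delta\sigma)$. There is a randomized algorithm such that the following holds for every $d$, every $P$, and every $\sigma$-uniform $\theta$. It uses $O_k(\Gamma^{O(k)})$ samples. With probability at least $1-\delta$, it returns a deterministic predictor $f$ with*
$$\max_{|T|\le k}\operatorname{err}_T(f)\le\alpha\qquad\text{and}\qquad\operatorname{Brier}(f)\le\operatorname{Brier}(f_0)+\alpha,$$
*and runs in time $O_k\big((d+\kappa^k)\,\Gamma^{O(k^2)}\big)$, where $\kappa$ is the largest eigenvalue of $\operatorname{Cov}_\theta(X)$.*

The algorithm does not need to know $\kappa$. For fixed $\alpha,\delta,\sigma$, its time is $d\cdot\operatorname{polylog}d$ whenever $\kappa\le d^{1/k}$.

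It chooses corrections at random, with probabilities that vary slowly with $\theta$. The corrections then reveal too little about the shift to cancel it, so screening single features keeps working (Appendix C).

## 4 Learnings from the Analysis

**Learning 1. Some assumption like the shift is needed.** Let $X$ be uniform, let $\theta=0$, and let $\mathbb E[Y\mid X]=\frac12+\frac14\chi_T$. Here $\kappa=1$. If $\operatorname{err}_T(f)\le\frac18$, then $\mathbb E[f\chi_T]\ge\frac18$. Without the shift, either theorem would therefore learn sparse noisy parities.

**Learning 2. Fitting can undo the shift.** Shift the uniform distribution, so that the $X_j$ are independent with means $\theta_j$, and let $Y=(1+X_1X_2)/2$. Almost surely both $X_1$ and $X_2$ correlate with $Y$. After a linear least-squares fit, the residual is $(X_1-\theta_1)(X_2-\theta_2)/2$, which is uncorrelated with every feature. A guarantee for fixed targets thus cannot simply be applied round after round.

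**Learning 3. Correlated features can be handled by sampling.** If many features correlate with a residual, a sparse random subset contains some of them. Fitting on that subset leaves few features with a large gain (Lemma B.5).

## 5 Related Work

**Multicalibration.** Hébert-Johnson et al. [2] introduced the notion and showed that it is equivalent to weak agnostic learning in the worst case. Boosting algorithms [1, 3, 4, 5] are analyzed with a regression oracle. Recent sample-efficient algorithms work with an explicit list of groups [6] or an empirical risk minimizer [7]. Our theorems account for the cost of finding the groups.

**Smoothed learning.** Kalai, Samorodnitsky and Teng [10] learn decision trees, also agnostically, under perturbed product distributions. The observation that a perturbation exposes interactions to low-order statistics comes from their work. The closest result to ours is that of Chandrasekaran and Klivans [11], who learn juntas under Markov random fields of logarithmic degree with randomly perturbed external fields. Our shift is a perturbation of that type, applied to an arbitrary law. Both papers have a much better dependence on $k$ than we do, and neither treats multicalibration. Under smoothed product distributions, greedy trees learn juntas [12] but can need exponential depth for other targets [13].

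**Techniques.** Calibration across several environments has been linked to invariant prediction [14, 15], and Arpe and Mossel [16] learn juntas from several biased distributions. Our learner sees only one distribution. We also borrow the following ideas:

- shared seeds and random rounding, from replicable learning [17];
- the sampling argument that bounds the number of violated constraints, from Clarkson [18];
- the search for a scale at which the loss has stabilized, from strong regularity [19];
- the exponential mechanism [20], and the use of stability to control adaptivity [21].

## 6 Conclusion & Limitations

After a random covariate shift of any distribution, calibration on the groups defined by a fixed number of unspecified features can be achieved in almost linear time, with no oracle. Under a uniform shift, all such groups can be protected at once, at a cost governed by the feature covariance.

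**Limitations.** First, the constant in Theorem 3.1 comes from nested parameter choices and is far too large for practical use. Second, we do not obtain a simultaneous guarantee in almost linear time when $\kappa$ is large. Third, the guarantees concern $P_\theta$, which can be far from $P$ in total variation even when every $\theta_j$ is small. Finally, we bound absolute calibration error, and not the variance-normalized error used in the experiments of [1]. We make no claim about the greedy trees used by MCGrad itself.

## A Bridging Invariance and Multicalibration

In Appendices A and B, no constant depends on $d$, $P$, $i$ or $\theta_{-i}$.

**Proof of Lemma 3.3.** We use induction on $|U|$. The case $U=\emptyset$ is the hypothesis. Suppose that the conclusion holds for $U$ with parameter $\beta_0\in[\eta,1]$, and let $i\notin U$.

Take two runs for coordinate $i$, and average over $\theta_{-i}$. Each run then has the original law. Except with probability $3\beta_0+2\sqrt{\beta_0}/\sigma$,
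$$|\langle R,\chi_U\rangle_t|\le\beta_0,\quad|\langle R',\chi_U\rangle_{t'}|\le\beta_0,\quad\|R-R'\|\le\beta_0,\quad|t-t'|\ge\sqrt{\beta_0}.$$
On this event, the affine function
$$s\mapsto\mathbb E_\mu[(1+sX_i)R\chi_U]=A_0+sA_1$$
has absolute value at most $\frac92\beta_0$ at both $t$ and $t'$. Hence $|A_0|,|A_1|\le9\sqrt{\beta_0}$, and
$$|\langle R,\chi_UX_i\rangle_t|=\frac{|A_1+tA_0|}{1+t\,\mathbb E_\mu X_i}\le27\sqrt{\beta_0}.$$
The conclusion thus holds for $U\cup\{i\}$ with parameter $27\sqrt{\beta_0}/\sigma$. The $k$-th iterate of this map, started at $\eta$, tends to $0$ with $\eta$. ∎

**Proof of Theorem 3.1, given Proposition 3.4.** Set $\omega=\alpha/4$ and $N=\lceil128W/(\alpha^2\delta)\rceil$.

*Invariance passes through the rounds.* Let $e_n$ be the $\mu$-probability that $f_n$ and $f_n'$ lie in different bins. The offset $u$ is shared by the two runs and is independent of $(f_n,f_n')$. Therefore $\mathbb E_u e_n\le\|f_n-f_n'\|/\omega$. Also,
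$$\|\varphi_{n,z}-\varphi'_{n,z}\|\le\|f_n-f_n'\|+\sqrt{e_n},$$
$$\|f_{n+1}-f'_{n+1}\|\le\|f_n-f_n'\|+\sqrt{e_n}+\sum_z\|p_{n,z}-p'_{n,z}\|.$$

By Markov's inequality and Proposition 3.4, any desired invariance of $\varphi_{n,z}$, $p_{n,z}$ and $f_{n+1}$ follows from suitable parameters for round $n$ and sufficiently good invariance of $f_n$. We choose the parameters from the last round back to the first. The final requirement holds because $f_0=f_0'$.

Consequently, for any $\beta>0$, we can arrange that every $\varphi_{n,z}-p_{n,z}$ is $\beta$-invariant, and that each call satisfies (1) and its time bound except with probability $\beta$.

Let $\beta_1>0$, and take $\beta\le\beta_1$ small enough for Lemma 3.3 to apply with $\beta_1$. Except with probability $NW(2^k+1)\beta_1$, all calls succeed and
$$|\mathbb E_\theta[(\varphi_{n,z}-p_{n,z})\chi_U]|\le\beta_1\qquad\text{for all }n,\ z\text{ and }U\subseteq T. \tag{2}$$
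Choose $\beta_1$ so that this failure probability is at most $\min(\alpha,\delta)/4$, and assume that no failure occurs.

*The corrections are small in most rounds.* Clipping does not increase the loss, so (1) gives
$$\operatorname{Brier}(f_{n+1})\le\sum_z\mathbb E_\theta(\varphi_{n,z}-p_{n,z})^2\le\operatorname{Brier}(f_n)-\sum_z\mathbb E_\theta p_{n,z}^2+W\beta .$$
Thus $\operatorname{Brier}(f_n)\le\operatorname{Brier}(f_0)+\alpha/4$ for all $n$, and $\sum_{n,z}\mathbb E_\theta p_{n,z}^2\le2$. Except with probability $\delta/4$, the returned round satisfies $\sum_z\mathbb E_\theta p_{n,z}^2\le8/(N\delta)$.

*Calibration.* A function $h:\{-1,1\}^T\to[-1,1]$ is a combination of the $\chi_U$, $U\subseteq T$, with coefficients in $[-1,1]$. By (2) and Cauchy–Schwarz,
$$\sum_z|\mathbb E_\theta[h\,\varphi_{n,z}]|\le W2^k\beta_1+\sqrt{8W/(N\delta)}\le\alpha/2 .$$
Rounding adds at most $\omega$ to this sum and at most $2\omega$ to the Brier score.

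There are $NW$ calls to Fit, which gives the bounds on samples, time and features read. The algorithm may be stopped if a call exceeds its time bound, since we have counted that event as a failure. ∎

## B Analysis of Fit

**Projections.** Let $L(w)=\|\varphi-w\|_t^2$, and let $L(\mathcal D)$ be its minimum over a body $\mathcal D$. If $\bar q$ attains this minimum, then for all $w\in\mathcal D$,
$$\langle\varphi-\bar q,w-\bar q\rangle_t\le0\qquad\text{and}\qquad\|w-\bar q\|_t^2\le L(w)-L(\bar q). \tag{3}$$
Taking $w=0$ gives $\|\bar q\|_t\le1$ and $L(\bar q)\le1$. If $\mathcal D=B\mathcal C$, taking $w=\pm Ba$ gives
$$|\langle\varphi-\bar q,a\rangle_t|\le1/B\qquad\text{for all }a\in\mathcal C. \tag{4}$$

We also use Maurey's lemma [22]: in a Hilbert space, a convex combination of vectors of norm at most $b$ is within $b/\sqrt n$ of an average of $n$ of them, with repetitions allowed.

**Sampling error.** Every polynomial in a body of the algorithm has degree at most $M+1$, and the $\ell_1$ norm of its coefficients is bounded by a constant. Fix $\xi>0$. Apply Hoeffding's inequality and a union bound over monomials, and solve the convex programs to a small constant accuracy. With $O(\log d)$ samples, the following then hold except with probability $\xi$.

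- Among these polynomials, $\|w\|_t\le\frac54$ implies $w\in\mathbb B$, and $w\in\mathbb B$ implies $\|w\|_t\le2$.
- Each computed projection lies in its body and is within $\xi$, in $\|\cdot\|_t$, of the exact population projection.
- Each $g_j$ is within $\xi$ of $\max_{a\in\mathcal A_j}\langle\varphi-q_s,a\rangle_t$.

We choose $\xi$ last, smaller than every other tolerance. We work on this event in each run and absorb its failure probability into the error terms.

All radii will be at least $1$, so the bodies $\mathcal K_m$ increase. The bodies $\mathcal K_m$, $\mathcal A_j$ and $\mathcal C_s$ lie in $\mathbb B$. Their elements therefore satisfy $\|w\|_t\le2$ and $\|w\|\le4$.

### B.1 Different Runs Build Comparable Bodies

Call a body $\mathcal K$ *$(C,\eta)$-coherent* if
$$\Pr\big(\operatorname{dist}(w',C\mathcal K)>\eta\big)\le\eta$$
for every choice of $w'\in\mathcal K'$ as a measurable function of the seed and the primed run. Distance is measured in $\|\cdot\|$.

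A family $(\mathcal A_j)$ is $(C,\eta)$-coherent if the same bound holds for $\operatorname{dist}(w',C\mathcal A_j)$, for every such choice of both an index $j$ and an element $w'\in\mathcal A_j'$. Runs are exchangeable, so these definitions apply to any two runs in either order.

**Lemma B.1.** *Fix $C\ge8$, $B_{\max}\ge1$ and $\eta^+>0$. For sufficiently small $\eta$, each of the following operations turns $(C,\eta)$-coherent inputs contained in $\mathbb B$ into a $(C,\eta^+)$-coherent body:*

*(a) taking the convex hull of at most $K$ bodies, or of one body and the members $j\in S$ of a family, where the seed determines $S$;*

*(b) replacing $\mathcal C$ by $B\mathcal C\cap\mathbb B$, where the seed determines $B\in[1,B_{\max}]$.*

*Proof.* (a) By Maurey's lemma, $w'$ is within $4/\sqrt n$ of an average of $n$ elements of the primed inputs. Apply coherence to each of them. The total error is at most $4/\sqrt n+\eta$, and the failure probability is at most $nK\eta$. Choose $n$ and then $\eta$.

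(b) Except with probability $\eta$, there is $w\in CB\mathcal C$ with $\|w-w'\|\le B_{\max}\eta\le1$. Then $\|w\|\le5$, so $\|w/C\|_t\le10/8$. Hence $w/C\in B\mathcal C\cap\mathbb B$. ∎

**Lemma B.2 (The residual is nearly analytic).** *Fix $C,B_0\ge1$ and $\zeta>0$. There are a finite list of radii, all at least $B_0$, and $\eta>0$ with the following property. Let $\mathcal C$ be $(C,\eta)$-coherent and let $\varphi$ be $\eta$-invariant. Let $q$ be the computed projection of $\varphi$ on $B\mathcal C$, where $B$ is drawn from the list with fresh coins.*

*Then the seed and a third run determine an analytic map $\rho$ from $\{z\in\mathbb C:|z|<3/4\}$ to complex $L^2(\mu)$ such that $\|\rho(z)\|\le8$ and*
$$\Pr\big(\|\varphi-q-\rho(t)\|>\zeta\big)\le\zeta .$$

*Proof.* Let $G$ be a large integer and put $\lambda=2GC^2$. The radii are $B_0\lambda^a$ for $0\le a<G$. Below, $o(1)$ tends to $0$ with $\eta$ while $G$ is fixed.

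*The loss stabilizes.* The radius $B$ is independent of $(\mathcal C,\varphi,t)$. By telescoping, the nonnegative quantity $L(B\mathcal C)-L(\lambda B\mathcal C)$ has mean at most $1/G$. Except with probability $G^{-1/2}$,
$$L(B\mathcal C)\le L(\lambda B\mathcal C)+G^{-1/2}. \tag{5}$$

*Construction.* Let $t_1,\dots,t_G$ be the midpoints of $G$ equal subintervals of $[-\frac12,\frac12]$. Mark the third run by double primes. Let $w_l$ be the $\|\cdot\|_{t_l}$-projection of $\varphi''$ on $CB\mathcal C''$. Define $q^*(z)=\sum_lc_l(z)w_l$ by the linear equations
$$\mathbb E_\mu\big[(1+zX_i)(\varphi''-q^*(z))\,w_l\big]=c_l(z)/G,\qquad l=1,\dots,G .$$
For $|z|<1$, the matrix of this system has positive definite Hermitian part. The solution therefore exists and is analytic.

Multiply the equations by $\overline{c_l(z)}$, sum, and take real parts. This gives
$$(1-|z|)\,\|q^*(z)\|^2\le(1+|z|)\,\|q^*(z)\|.$$
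Thus $\rho=\varphi''-q^*$ has norm at most $8$ on $|z|<3/4$.

For real $t$, the vector $c(t)$ minimizes
$$\mathbb E_\mu\Big[(1+tX_i)\Big(\varphi''-\sum_lc_lw_l\Big)^2\Big]+\frac{|c|_2^2}{G}.$$
Comparison with $c=0$ and with each coordinate vector gives
$$|c(t)|_1\le2G,\qquad\|\varphi''-q^*(t)\|_t^2\le\min_l\|\varphi''-w_l\|_t^2+2/G. \tag{6}$$

*Comparison with $q$.* By invariance and coherence, the following hold except with probability $o(1)$:

- $\|\varphi-\varphi''\|=o(1)$;
- $q$ is within $o(1)$ of $CB\mathcal C''$;
- every $w_l$ is within $o(1)$ of $C^2B\mathcal C$.

The densities at $t$ and at the nearest $t_l$ differ by a factor of at most $e^{2/G}$. The first two items and (6) therefore give
$$L(q^*(t))\le L(B\mathcal C)+O(1/G)+o(1).$$
The third item and (6) put $q^*(t)$ within $o(1)$ of some $\tilde w\in\lambda B\mathcal C$.

By (5), both $\tilde w$ and $q$ minimize $L$ over $\lambda B\mathcal C$ up to $O(G^{-1/2})+o(1)$. By (3), $\|q-q^*(t)\|=O(G^{-1/4})+o(1)$. Choose $G$ and then $\eta$. ∎

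**Lemma B.3.** *For all $\gamma,e>0$ there is $\psi(\gamma,e)>0$ with the following property. Let $F$ be analytic on $|z|<3/4$, with $|F|\le64$ and $\max_{[-1/2,1/2]}|F|\ge\gamma$. Then $\{t\in[-\frac12,\frac12]:|F(t)|\le\psi(\gamma,e)\}$ has measure at most $e$.*

*Proof.* Otherwise there are counterexamples $F_n$ for $\psi=1/n$. By Montel's theorem, a subsequence converges locally uniformly to an analytic function. This limit is not identically zero, so it has finitely many zeros on the interval. The measures of the sets $\{|F_n|\le1/n\}$ then tend to $0$ along the subsequence, a contradiction. ∎

**Lemma B.4 (Reweighting preserves coherence).** *Fix $C\ge8$ and $\gamma_0,\eta^+>0$. There are thresholds $\gamma_0>\dots>\gamma_J>0$ such that, for every $B_0\ge1$, there are radii at least $B_0$ and $\eta>0$ with the following property. In a step of Fit, suppose that $\mathcal K_m$ is $(C,\eta)$-coherent, that $(\mathcal A_j)$ and $\mathcal C_s$ are $(2C,\eta)$-coherent, and that $\varphi$ is $\eta$-invariant. Then the family $(v_jX_j\mathcal K_m)$ with the updated weights is $(2C,\eta^+)$-coherent.*

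*Proof.* Choose $J$ with $4\cdot2^{-J}\le\eta^+$, and set
$$\psi_\ell=\psi(\gamma_\ell/4,\ \sigma\eta^+/2),\qquad\gamma_{\ell+1}=\min\{\gamma_\ell/2,\ \psi_\ell/(8C)\}.$$
Apply Lemma B.2, with $2C$ in place of $C$, and with $\zeta$ much smaller than $\gamma_J$ and $\eta^+$. Take $\eta\le\zeta$. Except with probability $2\zeta$, the same map $\rho$ approximates the residuals of both the primed and the unprimed run.

Let $j$ and $w'=v_j'X_ju'$, with $u'\in\mathcal K_m'$, be chosen from the seed and the primed run. If $v_j'\le2^{-J}$, then $w'$ is within $\eta^+$ of $0$ and we are done.

Otherwise $v_j'=2^{-\ell}$ with $\ell<J$, and $g_j'\ge\gamma_\ell$. Let $a'$ maximize $\langle\varphi'-q_s',\cdot\rangle_{t'}$ over the body $\mathcal A_j'$ from before the update. Define
$$F(z)=\mathbb E_\mu[(1+zX_i)\,\rho(z)\,a'].$$
This function is analytic and bounded by $64$. For real $t$, it equals $\langle\rho(t),a'\rangle_t$ times a factor in $[\frac12,\frac32]$. The approximation in the primed run gives $F(t')\ge\gamma_\ell/4$.

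The pair $(F,\ell)$ is determined by the seed, the primed run and the third run. It is therefore independent of $t$, whose density is at most $1/\sigma$. By Lemma B.3, the event
$$\max_{[-1/2,1/2]}|F|\ge\gamma_\ell/4\quad\text{and}\quad|F(t)|\le\psi_\ell$$
has probability at most $\eta^+/2$. Outside the failure events so far, $|\langle\rho(t),a'\rangle_t|\ge\frac23\psi_\ell$.

Except with probability $\eta$, there is $a\in\mathcal A_j$ with $\|2Ca-a'\|\le\eta$. Then
$$2C\,|\langle\varphi-q_s,a\rangle_t|\ge\tfrac23\psi_\ell-O(\zeta)\ge\tfrac12\psi_\ell .$$
Since $\mathcal A_j$ is symmetric, $g_j\ge\psi_\ell/(4C)-\xi\ge\gamma_{\ell+1}$. Hence $v_j\ge v_j'/2$.

Finally, except with probability $\eta$, there is $u\in\mathcal K_m$ with $\|Cu-u'\|\le\eta$. The polynomial $Cv_j'X_ju$ lies in $2Cv_jX_j\mathcal K_m$ and is within $\eta$ of $w'$. The total failure probability is $\eta^+/2+O(\zeta)\le\eta^+$. ∎

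**Choice of parameters.** Let $\nu>0$ be small in terms of $\beta$. Put $M=\lceil\nu^{-3}\rceil$ and $C_m=8\cdot2^m$. Let $K$ be an integer that is a sufficiently large multiple of $M/\varepsilon$. In every step of phase $m$, use
$$\gamma_0=\nu,\qquad B_0=\max\{4/\gamma_J,\ C_m+1\}.$$

We choose the remaining parameters from the last step back to the first. The tolerance required of a step's updated family determines its thresholds and radii, by Lemma B.4. Lemmas B.1 and B.4 then give a tolerance for the step's inputs. We take it small enough to ensure both that requirement and the coherence of $B_s\mathcal C_s\cap\mathbb B$ needed for $\mathcal K_{m+1}$. Thus each step places requirements only on objects built before it.

The first family $(X_j\mathcal K_m)$ of a phase inherits the coherence of $\mathcal K_m$, and $\mathcal K_0$ is the same in all runs. The constant doubles once per phase. So, if $\varphi$ is $\eta$-invariant for a sufficiently small $\eta$,
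$$\mathcal K_m\text{ is }(C_m,\nu/M)\text{-coherent for every }m. \tag{7}$$

### B.2 Running Time

**Lemma B.5.** *Except with probability $\nu$, Fit runs in time $O(d^{1+\varepsilon})$.*

*Proof.* Consider a step with sampling rate $\pi=d^{s/K-1}$. Condition on the run, the earlier coins and the radius $B$.

For each $H\subseteq[d]$ of size at most a constant $n$, let $q_H$ be the exact projection of $\varphi$ on $B\operatorname{conv}(\mathcal K_m\cup\bigcup_{j\in H}\mathcal A_j)$. Define
$$V_H=\Big\{j:\max_{a\in\mathcal A_j}\langle\varphi-q_H,a\rangle_t\ge\gamma_J/2\Big\}.$$
There are at most $(d+1)^n$ such sets, and they do not depend on $S$. For a large enough constant $c$, a union bound shows that $S$ meets every $V_H$ of size greater than $c\log d/\pi$, except with an arbitrarily small constant probability.

Let $\bar q$ be the exact projection on $B\mathcal C_s$. By Maurey's lemma and (3), if $n$ is large enough then some $H\subseteq S$ has $\|q_H-\bar q\|_t\le\gamma_J/16$. By (4), for $j\in S$ and $a\in\mathcal A_j$,
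$$\langle\varphi-q_H,a\rangle_t\le\gamma_J/4+\gamma_J/8<\gamma_J/2 .$$
So $S$ misses $V_H$, and $|V_H|=O(\log d/\pi)$.

Every $j$ with $g_j\ge\gamma_J$ belongs to $V_H$. Hence only $O(\log d/\pi)$ weights remain nonzero. By Markov's inequality, the next random subset contains $O(d^{1/K}\log d)$ features of nonzero weight, again except with an arbitrarily small constant probability. This bound also holds in the first step of each phase. Take a union bound over the constantly many steps.

Each nonzero body is now the linear image of the unit ball of an explicit norm on $\mathbb R^D$, where
$$D=O\big((d^{1/K}\log d)^{M+1}\big).$$
To see this, note that a convex hull adds the norms on disjoint blocks of coefficients. Scaling a body rescales its norm. Intersecting with $\mathbb B$ takes a maximum with a multiple of the empirical norm. The resulting norms are within constant factors of the $\ell_1$ norm.

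The ellipsoid method [23] therefore computes each projection and each gain to constant accuracy in time $\operatorname{poly}(D,\log d)$, with an absolute exponent. There are $O(d)$ such programs, and the choice of $K$ gives the claim. ∎

### B.3 Proof of Proposition 3.4

Let $m$ be the returned phase, let $p$ be the projection before sparsification, and put $r=\varphi-p$. The constants in $O(\cdot)$ below are absolute.

The mean of $L(\mathcal K_m)-L(\mathcal K_{m+2})$ over $m$ is at most $2/M$. Except with probability $2\nu$, this difference is at most $\nu^2$.

Every exact projection of phase $m+1$ lies in $\mathcal K_{m+2}$ and has loss at most $L(\mathcal K_m)$. Applying (3) to $\mathcal K_{m+2}$ shows that every fit $q_s$ of that phase satisfies $\|q_s-p\|_t=O(\nu)$.

Fix a feature $j$. In phase $m+1$, its weight stays equal to $1$ as long as $g_j\ge\nu$. In step $K$ we have $S=[d]$, so (4) forces $g_j<\nu$. Hence some step has both $\mathcal A_j=X_j\mathcal K_{m+1}$ and $g_j<\nu$. Together with (4), this gives
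$$|\langle r,w\rangle_t|+|\langle r,X_jw\rangle_t|=O(\nu)\qquad\text{for all }j\in[d],\ w\in\mathcal K_{m+1}. \tag{8}$$

The density of the law at $t'$ with respect to the law at $t$ has the form $a+bX_i$, with $|a|,|b|\le9$. Use (8) with $j=i$, and also use (8) in the primed run. Except with probability $O(\nu)$,
$$|\langle r,w\rangle_{t'}|=O(\nu)\ \ \text{for }w\in\mathcal K_{m+1},\qquad|\langle r',w\rangle_{t'}|=O(\nu)\ \ \text{for }w\in\mathcal K'_{m+1}. \tag{9}$$

By (7), except with probability $\nu$, the difference $p-p'$ is within $\nu$ of some $w\in(C_m+1)\mathcal K_m$. We have $\|w\|_t\le18$, and the radii of phase $m$ are at least $C_m+1$. Hence $w/16\in\mathcal K_{m+1}$. Symmetrically, $p-p'$ is within $\nu$ of $16\,\mathcal K'_{m+1}$.

Now (9) and the invariance of $\varphi$ give, except with probability $O(\nu)$,
$$\|p-p'\|_{t'}^2=\big\langle r'-r+\varphi-\varphi',\ p-p'\big\rangle_{t'}=O(\nu).$$
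Thus $p$ is $O(\sqrt\nu)$-invariant.

Taking $w=1$ in (8) gives the first inequality of (1). Taking $w=0$ in (3) gives the second. Both hold with error $O(\nu)$.

Finally, the coefficients of $p$ have bounded $\ell_1$ norm. Sample a sufficiently large constant number of monomials in proportion to the absolute values of their coefficients, and form the unbiased average. This changes $p$ by at most $\nu$ in norm, except with probability $\nu$. Taking $\nu$ small and applying Lemma B.5 completes the proof. ∎

## C Proof of Theorem 3.5

In this appendix, constants in $O_k(\cdot)$ and $\Omega_k(\cdot)$ depend only on $k$. We first define an ideal procedure that searches all groups, and then simulate it.

**Cumulants.** For $|\varphi|\le1$ and $|A|\le k$, define
$$c_\theta(\varphi,A)=\Big(\prod_{l\in A}\frac{\partial}{\partial s_l}\Big)\frac{\mathbb E_\theta[\varphi\,e^{\langle s,X\rangle}]}{\mathbb E_\theta[e^{\langle s,X\rangle}]}\bigg|_{s=0}=\Big(\prod_{l\in A}(1-\theta_l^2)\frac{\partial}{\partial\theta_l}\Big)\mathbb E_\theta\varphi .$$
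The two expressions agree because $1+\theta_lX_l$ is proportional to $e^{X_l\operatorname{artanh}\theta_l}$. In particular, $c_\theta(\varphi,\{j\})=\operatorname{Cov}_\theta(\varphi,X_j)$.

The product and quotient rules give, for a constant $b_k\ge1$,
$$\mathbb E_\theta[\varphi\chi_U]=\sum_{A\subseteq U}c_\theta(\varphi,A)\,\mathbb E_\theta\chi_{U\setminus A},\qquad|c_\theta(\varphi,A)|\le b_k\max_{U\subseteq A}|\mathbb E_\theta[\varphi\chi_U]|. \tag{10}$$
Each cumulant is a fixed polynomial in such moments. The moments and cumulants are $O_k(1)$-Lipschitz in each $\theta_i$.

**The ideal procedure.** Use $W=\lceil4/\alpha\rceil$ fixed bins of equal width. Put
$$\beta=\frac{\alpha}{6\cdot4^kW},\qquad N=\lfloor(b_k/\beta)^2\rfloor+1 .$$
Start from $f=f_0$. Given the current $f$, let $I_z$ indicate bin $z$, and let $\varphi_z=I_z(Y-f)$.

An *option* is a tuple $(z,A,U,e)$ with $U\subseteq A$, $|A|\le k$ and $e=\pm1$. Its score is
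$$\min\big\{|c_\theta(\varphi_z,A)|,\ b_k\,e\,\mathbb E_\theta[\varphi_z\chi_U]\big\}.$$
There is also an option *stop*, with score $2\beta$. Let $n_o$ be the total number of options.

Draw an option with probability proportional to $\exp(\lambda\cdot\text{score})$, where $\lambda=\beta^{-1}\ln(8Nn_o/\delta)$. On *stop*, return $f$ rounded to the left end of its bin. Otherwise add $(\beta/b_k)\,e\,I_z\chi_U$ to $f$, clip to $[0,1]$, and repeat. Make at most $N$ draws.

Each draw is within $\beta$ of the best score, except with probability $\delta/(8N)$. Suppose that this holds for all draws. Then every update has score at least $\beta$ and lowers the Brier score by at least $(\beta/b_k)^2$. So *stop* is drawn within $N$ draws.

At that time all scores are at most $3\beta$. By the second part of (10), all the cumulants $c_\theta(\varphi_z,A)$ have absolute value at most $3\beta$. The first part of (10) then gives
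$$\max_{|T|\le k}\operatorname{err}_T(f)\le3\cdot4^kW\beta+\alpha/4\le\alpha .$$
Rounding adds at most $\alpha/2$ to the Brier score.

**The chosen features are visible.** Call an option *$\gamma$-visible* if $|\operatorname{Cov}_\theta(\varphi_z,X_j)|\ge\gamma$ for every $j\in A$. The option *stop* counts as visible.

**Lemma C.1.** *There is $\gamma=\Omega_k(\Gamma^{-O(k)})$ such that, for each $n\le N$, the probability that the ideal procedure makes an $n$-th draw that is not $\gamma$-visible is at most $\delta/(4N)$.*

*Proof.* Let $\tau$ be the sequence of the first $n$ draws. It determines all the residuals involved, as functions of the record. Hence $\ln\Pr(\tau\mid\theta)$ is $\Lambda$-Lipschitz in each $\theta_i$, with $\Lambda=O_k(\lambda N)$.

Since the shift is $\sigma$-uniform, the density of $\theta_i$ given $(\tau,\theta_{-i})$ is at most
$$\Lambda'=3\max\{\Lambda,1/\sigma\}.$$
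This holds for every $\tau$ and every $i$.

Condition on $\tau$, and suppose that its last draw is $(z,A,U,e)$. Condition also on the coordinates of $\theta$ outside $A$. Let $\mu_A$ be the shifted law with $\theta_A=0$. For $u\in[-\frac12,\frac12]^A$, put
$$Z(u)=\mathbb E_{\mu_A}\prod_{l\in A}(1+u_lX_l),\qquad H(u)=\mathbb E_{\mu_A}\Big[\varphi_z\prod_{l\in A}(1+u_lX_l)\Big].$$
Then $2^{-k}\le Z\le2^k$.

Fix $j\in A$, and let $Q=Z\,\partial_jH-H\,\partial_jZ$. This polynomial has degree at most $2$ in each variable, and
$$\operatorname{Cov}_\theta(\varphi_z,X_j)=(1-\theta_j^2)\,Q(\theta_A)/Z(\theta_A)^2. \tag{11}$$
On the cube, all derivatives of $Q$ are $O_k(\max|Q|)$, and all derivatives of $Z$ are $O_k(1)$. Differentiating (11) in the other coordinates of $A$ therefore gives
$$|c_\theta(\varphi_z,A)|=O_k(\max|Q|).$$

Now fix the coordinates of $u$ to those of $\theta_A$, one at a time, and track the maximum of $|Q|$ over the coordinates not yet fixed. Before fixing coordinate $i$, restrict $Q$ to the line in direction $i$ through a current maximizer. This restriction is a quadratic determined by $(\tau,\theta_{-i})$.

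On a unit interval, the set where a quadratic's absolute value is below $\varrho$ times its maximum has measure $O(\sqrt\varrho)$. So the tracked maximum keeps at least a fraction $\varrho$ of its value, except with probability $O(\Lambda'\sqrt\varrho)$.

Take a union bound over $i,j\in A$. Except with probability $O_k(\Lambda'\sqrt\varrho)$,
$$|\operatorname{Cov}_\theta(\varphi_z,X_j)|\ge\Omega_k(\varrho^k)\,|c_\theta(\varphi_z,A)|\qquad\text{for all }j\in A.$$
Choose $\varrho=\Omega_k\big((\delta/(N\Lambda'))^2\big)$ so that this probability is at most $\delta/(8N)$. An update with score below $\beta$ is drawn with probability at most $\delta/(8N)$. Thus $\gamma=\Omega_k(\beta\varrho^k)$ suffices. ∎

**The algorithm.** Before each draw, take a fresh sample and estimate every $\operatorname{Cov}_\theta(\varphi_z,X_j)$. Let $V_z$ be the set of features whose estimate has absolute value at least $\gamma/2$. Draw as in the ideal procedure, but use estimated scores, and consider only *stop* and the options with $A\subseteq V_z$.

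By Hoeffding's inequality and a union bound over all options, $O_k(\Gamma^{O(k)})$ samples suffice for the following, except with total probability $\delta/8$. All covariance estimates have error at most $\gamma/4$, and all score estimates have error at most $\delta/(100\lambda N)$. In that case every $\gamma$-visible option is considered.

While the two procedures have made the same draws, their next draws can be coupled. They disagree with probability at most $\delta/(8N)$ plus the ideal probability of an option that is not $\gamma$-visible. By Lemma C.1, and counting estimation failures, the outputs agree except with probability $\delta/2$. The ideal procedure itself fails with probability at most $\delta/8$. This proves the two guarantees.

For the running time, let $b=\operatorname{Cov}_\theta(\varphi_z,X)\in\mathbb R^d$. Then
$$|b|_2^2=\operatorname{Cov}_\theta(\varphi_z,\langle b,X\rangle)\le\sqrt\kappa\,|b|_2,$$
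so $|b|_2^2\le\kappa$. Every $j\in V_z$ has $|b_j|\ge\gamma/4$, and therefore $|V_z|\le16\kappa/\gamma^2$. Each draw thus estimates $Wd$ covariances and $O_k\big(W(1+\kappa/\gamma^2)^k\big)$ scores. The total time is $O_k\big((d+\kappa^k)\,\Gamma^{O(k^2)}\big)$. ∎
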